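# AuditRank: Bandit Auctions with Arbitrary Externalities that are Truthful for Every Click Realization

Claude

*Autonomous unpublished manuscript*

## Abstract

In a repeated pay-per-click auction the platform learns from clicks which page of ads to show, while only the advertisers know what a click is worth. The auction is ex-post truthful if honest bidding is optimal for every realization of the clicks, in expectation over the platform's coins alone. With one slot this requirement is compatible with $\sqrt n$ regret over $n$ rounds. With several slots and unknown externalities between the ads, even sublinear regret was open. We settle the dependence on $n$ with an algorithm called AuditRank. It *(a)* is truthful for every table of clicks, even if users are nonstationary or prefer lower slots, *(b)* has regret $\tilde O(K^{7/2}\sqrt{LNn})$ on stochastic clicks, with $K$ slots, $L$ advertisers and $N$ ad configurations to be learned, and *(c)* for fixed $K$ comes within a factor $\tilde O(\sqrt L)$ of the lower bound that holds without incentives. We also show that enforcing monotonicity separately in each round leads to linear regret.

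## 1 Introduction

A platform that sells clicks faces a bandit problem in which the rewards are weighted by bids. Since the bids influence what is learned, an advertiser may gain by misreporting. Babaioff, Sharma and Slivkins [4] and Devanur and Kakade [6] asked for mechanisms that are truthful for every realization of the clicks, a guarantee that survives any error in the statistical model. They showed that deterministic mechanisms then suffer $\Omega(n^{2/3})$ regret, already with two advertisers and one slot. Babaioff, Kleinberg and Slivkins [2] recovered $O(\sqrt{Ln\log n})$ regret for one slot by randomizing. They reduced the problem to finding an *ex-post monotone* allocation rule, under which a higher bid never yields fewer expected clicks on any fixed realization. Hu and Simchi-Levi [8] recently found such a rule with $\sqrt n$ adversarial regret for one slot, and list multi-slot auctions as an open direction.

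With several slots, the clicks on an ad depend on its position and on the ads around it [10]. Das Sarma, Gujar and Narahari [5] characterize truthful multi-slot mechanisms under several assumptions on the click probabilities. The closest work to ours is by Gatti, Lazaric, Rocco and Trovò [7]. They obtain $\tilde O(n^{2/3})$ regret when the externalities are known or depend only on position. When ad-dependent externalities are unknown, they show that dominant-strategy truthfulness forces linear regret and ask whether truthfulness in expectation can do better. They regard expectation over the mechanism's coins as a stronger guarantee than expectation over clicks, because clicks can be manipulated.

We answer this question for the stronger guarantee, with one-time bids and welfare regret as in [2, 4], and we allow arbitrary externalities. The new difficulty is that the platform does not know which of two pages gives an advertiser more clicks. A higher bid may move the allocation to a page that looks better for the bidder and then turns out to be worse. Stopping when this is detected does not help, because which pages are watched closely also depends on the bids. For comparison, when an advertiser has several ads with different values, ex-post truthful allocations essentially cannot depend on the bids at all [3].

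Our algorithm keeps frozen estimates at many levels of precision and audits each of them until the end. A page whose estimate fails an audit falls back to a coarser and more optimistic one. We show that the algorithm acts exactly as if every audit had been carried out, whatever the bids, and that what an advertiser can lose by bidding higher is small enough to be paid in advance.

Several ingredients are borrowed. Learning only from rounds designated independently of the bids is the idea behind NewCB [2]. Exponential perturbations are used as by Kalai and Vempala [9]. Writing an expected loss as a sum of test statistics, each bounded on every path by its threshold, is how Lattimore, Kveton, Li and Szepesvári [11] bound the regret of TopRank. Repairing approximate incentives by mixing in a strictly truthful rule appears in Nissim, Smorodinsky and Tennenholtz [13].

## 2 Online ad allocation

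There are $L$ advertisers, and advertiser $i$ submits one bid $b_i\in[0,1]$ before the first round. We describe pages using a known set $\mathcal E$ of $N$ *units*. Each unit $e$ has a nonempty set $I(e)\subseteq[L]$ of advertisers that can be clicked in it. A *page* is a nonempty set of units from a known family $\mathcal A$. Every unit lies in some page, and we fix one such page $a[e]$.

A *click table* assigns a number $\rho_{ti}(e)\in[0,1]$ to each round $t\in[n]$, advertiser $i$ and unit $e$, with $\rho_{ti}(e)=0$ for $i\notin I(e)$. In round $t$ the platform shows $A_t\in\mathcal A\cup\{\emptyset\}$, where $\emptyset$ is the blank page. It observes $\rho_{ti}(e)$ for $e\in A_t$ and all $i$. For a fixed table, the expected number of clicks of advertiser $i$ is
$$X_i(b)=\mathbb E\Big[\sum_{t=1}^n\sum_{e\in A_t}\rho_{ti}(e)\Big].$$
An allocation rule is *ex-post monotone* if $X_i$ is nondecreasing in $b_i$ for every table, every $i$ and all bids of the others. A mechanism adds payments, computed from the bids, its coins and the observed clicks. It is *ex-post truthful* if, for every table and all bids of the others, bidding one's value per click maximizes expected value minus payment.

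Regret is measured in the *stochastic setting*, where $\rho_1,\dots,\rho_n$ are i.i.d. with unknown means $\mu_i(e)$:
$$R_n=n\max_{a\in\mathcal A}W(a)-\mathbb E\Big[\sum_{t=1}^nW(A_t)\Big],\qquad W(a)=\sum_{e\in a}\sum_{i}b_i\mu_i(e).$$

**Remark 1.** Only the regret bound uses the stochastic assumption. Clicks within a round may be arbitrarily dependent.

## 3 Modeling assumptions

We need two conditions on the pages and none on the table. The first says that a page has at most $K$ slots.

**Assumption 1.** $\sum_{e\in a}|I(e)|\le K$ for all $a\in\mathcal A$.

The second holds whenever all pages have the same number of units.

**Assumption 2.** No page in $\mathcal A$ is a proper subset of another.

The choice of units determines the click model.

1. *Arbitrary externalities.* A unit is an ordered list of $K$ ads and a page is a single unit, so $N\le L^K$. Clicks may depend on the whole list in any way. This includes the cascade models of [7, 10].
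2. *Ad–slot effects.* A unit is an ad together with a slot, and a page fills the slots with distinct ads. Here $N=KL$. The click probabilities need not factor or decrease with the slot.
3. *Local externalities.* A unit specifies a slot, its ad and the ads in the $w$ preceding slots, and $I(e)$ consists of the ad in that slot. Here $N\le KL^{w+1}$.

## 4 Algorithm

Let
$$\ell=\log(4KNn^4),\qquad m=\Big\lceil10^3\sqrt{K^5\ell^5LNn}\,\Big\rceil,\qquad \varepsilon=N\ell/m .$$
The rounds are divided into phases $p=0,\dots,P$. Phase $p$ has $2^pm$ rounds, except that the last may be shorter. Since $(2^P-1)m<n$, we have $P+1\le\min\{\ell,n\}$.

**Streams.** Each round $t$ of phase $p$ receives an independent *label* $(E_t,S_t)\in\mathcal E\times\{0,\dots,p\}$. The label equals $(e,s)$ with probability $q_{ps}$, where
$$q_{p0}=2^{-p}/N,\qquad q_{ps}=2^{s-1-p}/N\quad(1\le s\le p).$$
We call the pair $(e,r)$ a *stream* of *level* $r$. In phase $p\ge r$ its observations are
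$$Y_{ti}(e,r)=\frac{\rho_{ti}(e)}{q_{pr}}\,\mathbf 1\{(E_t,S_t)=(e,r)\}\,\mathbf 1\{e\in A_t\}.\tag{1}$$
For $r<P$, the estimate $\hat\mu_{ri}(e)$ is the average of $Y_{ti}(e,r)$ over the rounds of phase $r$. It is never updated. Streams of level $0$ are not used after phase $0$.

After phase $0$, choose $e_i\in\arg\max_e\hat\mu_{0i}(e)$. After phase $1$, set
$$c_i=\hat\mu_{1i}(e_i),\qquad H=\{i:c_i\ge4\varepsilon\}.$$
Advertisers outside $H$ are left out of the tests and scores below.

**Tests.** A stream $(e,r)$ with $r\ge1$ *fails*, permanently, as soon as one of the following is violated for some $i\in H$.

- **(T1)** At the end of phase $r$, we require $\hat\mu_{ri}(e)\le32c_i$. If $r\ge2$, we also require $|\hat\mu_{ri}(e)-\hat\mu_{r-1,i}(e)|\le2^{-r}$.
- **(T2)** After each round of a phase $p>r$, for every interval $J$ of that phase ending with this round, we require
$$\Big|\sum_{t\in J}\big(Y_{ti}(e,r)-\hat\mu_{ri}(e)\big)\Big|\le\sqrt{|J|\,\hat\mu_{ri}(e)B_{pr}}+B_{pr},\qquad B_{pr}=\frac{16\ell}{q_{pr}} .$$

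**Scores.** At the start, draw independent exponential variables $\xi_{er}$ of rate $\ell$, for $e\in\mathcal E$ and $1\le r\le P$. The *alarm* is on if some $\xi_{er}>1$ or some stream of level $1$ has failed. The score of page $a$ at level $r\ge1$ is
$$V_r(a)=\sum_{e\in a}\Big(\sum_{i\in H}b_i\hat\mu_{ri}(e)+2^{-r}\xi_{er}\Big)+2K2^{-r}.$$
Suppose that round $t$ is in phase $p$, the alarm is off and $1\le k<p$. Let $D_{tk}(a)$ be the largest $r\le k$ such that no stream $(e,r')$ with $e\in a$ and $1\le r'\le r$ has failed before round $t$. Put $U_{tk}(a)=V_{D_{tk}(a)}(a)$.

> **Algorithm 1: AuditRank.** In each round $t$, with $p$ the current phase:
>
> 1. Draw the label $(E_t,S_t)$.
> 2. If $S_t=0$ and $p\ge1$, this is a *gift round*. Draw $i$ uniformly from $[L]$. Show $a[e_i]$ with probability $b_i$, and the blank page otherwise.
> 3. Otherwise, if $S_t\le1$ or the alarm is on, show $a[E_t]$.
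> 4. Otherwise, this is an *auction round*. Breaking ties in a fixed order, show the page with the largest *index*
> $$U_{t,S_t-1}(a)+11K2^{-S_t}\,\mathbf 1\{E_t\in a\}.$$
> 5. Record the observations (1), and compute any estimates and tests that are due.

**Illustration.** Suppose there are three pages, each a single unit. Pages 1 and 2 are nearly tied and page 3 is much worse. The bonus in step 4 brings up page 3 only when $S_t$ is small, so its high-level streams fill with zeros. This is harmless, since its coarse score already rules it out.

Now suppose the users change, and the level-$r$ stream of page 1 fails for some $r\ge2$. Page 1 is then scored at level $r-1$, where its perturbation is wider and its score is higher. Lowering its score instead could make the fine estimates of other pages relevant, and those estimates exist under some bids but not under others.

**Remark 2.** Step 4 takes at most $N+1$ linear optimizations over $\mathcal A$. One handles the pages with no relevant failure, and there is one for each unit that can determine a lower level. Units are forced in or out by large weights. In the ad–slot model these are matching problems.

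## 5 Truthfulness and regret analysis

**Theorem 1.** *Under Assumptions 1 and 2, AuditRank is ex-post monotone. In the stochastic setting, for all bids,*
$$R_n\le17K\ell^2m=O\Big(K^{7/2}\ell^{9/2}\sqrt{LNn}\Big).$$

Payments come from the resampling technique of [2], of which Appendix A gives a self-contained version.

**Corollary 1.** *There is an ex-post truthful mechanism that never charges more than the bid per click and has regret at most $17K\ell^2m+K$.*

Regret of order $\sqrt{Nn}$ is unavoidable even without incentives. The model with arbitrary externalities contains the $N$-armed bandit, for which this holds when $n\ge N\ge2$ [1]. For the ad–slot model it follows from the $\Omega(\sqrt{KLn})$ bound of [11, Theorem 2], which applies when $L/K\ge8$ is an integer and $n\ge L$.

The proof of monotonicity has three steps. We show that *(a)* the estimates and failures may be treated as independent of the bids, *(b)* a switch between pages whose estimated click rates for the bidder differ by $d$ costs her an amount at most proportional to $1/d$, and *(c)* raising her bid by $h$ causes such a switch with probability at most proportional to $hd$. The factors of $d$ cancel, and the gift rounds cover the remaining loss.

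If $P\le1$, then $n\le3m$ and only the gift rounds depend on the bids, so the theorem is immediate. We assume $P\ge2$ from now on.

The *ideal run* is Algorithm 1 with the factor $\mathbf 1\{e\in A_t\}$ removed from (1). It cannot be implemented directly, but its estimates and failures depend only on the table and the labels. In particular, they depend on neither the bids nor $\xi$.

**Lemma 1.** *In both the real and the ideal run, the following hold while the alarm is off.*

*(a) If $r\ge2$ and the streams $(e,r)$ with $e\in a$ passed (T1), then $0\le V_{r-1}(a)-V_r(a)\le5K2^{-r}$.*

*(b) $U_{tk}(a)$ is nondecreasing in $t$, and $0\le U_{t,k-1}(a)-U_{tk}(a)\le5K2^{-k}$ for $k\ge2$.*

*Proof.* By (T1) and Assumption 1, the estimates contribute between $-K2^{-r}$ and $K2^{-r}$ to the difference in (a). The perturbations lie in $[0,1]$ and $|a|\le K$, so they contribute between $-K2^{-r}$ and $2K2^{-r}$. The constant terms contribute $2K2^{-r}$. Part (b) follows from (a) because failures are permanent. ∎

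**Lemma 2.** *With the same table, bids and coins, the real and ideal runs show the same pages.*

*Proof.* Suppose they agree before round $t$. Every round of phase $0$ and every round with $S_t=1$ shows its labeled unit. The runs therefore agree on $e_i$, $c_i$, $H$ and the alarm. It remains to consider an auction round, say with $S_t=s$.

Call a stream $(e,r)$ with $r\geq1$ *broken* if some earlier round had label $(e,r)$ and did not show $e$. Such a round must be an auction round, so $r\ge2$. Fix a page $a$, and let $r$ be the smallest level of a broken stream with a unit in $a$, or $r=\infty$ if there is none.

The streams of $a$ below level $r$ have the same estimates and failures in both runs. If $r\ge s$, or if one of these streams has failed, then $a$ has the same index in both runs. We show that in the remaining case $a$ is a maximizer in neither run, which completes the induction.

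Fix either run and write $M_{tk}=\max_{a'}U_{tk}(a')$. Some round $t'<t$ had label $(e,r)$ with $e\in a$ and $e\notin A_{t'}$. No stream of $a$ below level $r$ has failed, so $U_{t,r-1}(a)=U_{t',r-1}(a)$. The choice made in round $t'$ and Lemma 1 give
$$U_{t,r-1}(a)+11K2^{-r}\le M_{t',r-1}\le M_{t,r-1}\le M_{t,s-1}+10K(2^{-r}-2^{-s}).$$
Since $r<s$, the index of $a$ in round $t$ is at most
$$U_{t,r-1}(a)+11K2^{-s}\le M_{t,s-1}-K(2^{-r}-2^{-s})<M_{t,s-1}.$$
The largest index is at least $M_{t,s-1}$, so $a$ is not a maximizer. ∎

From here on we work with the ideal run. For Lemmas 3–5, fix the table and condition on all labels, so that only $\xi$ is random. Also fix an advertiser $i\in H$, the other bids, two bids $z<z'=z+h$ for $i$, a phase $p\ge2$, and a pair $\lambda=(e_0,s)$ with $2\le s\le p$. We study the page that step 4 would select in each round if it were given the label $\lambda$.

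Let $\mathcal R$ be the interval of rounds of phase $p$ before which no level-$1$ stream has failed. Let $\Omega$ be the event that all $\xi_{er}\le1$. A pair $x=(a,r)$ is *alive* in round $t\in\mathcal R$ if $D_{t,s-1}(a)=r$. A *version* is a pair that is alive at some time. It is alive during an interval, whose first round is its *birth*. These intervals do not depend on $\xi$. Define
$$u(x)=\sum_{e\in a}\hat\mu_{ri}(e),\qquad Y_t(x)=\sum_{e\in a}Y_{ti}(e,r).$$
Let $\psi_\zeta(x)=V_r(a)+11K2^{-s}\mathbf 1\{e_0\in a\}$ be the index of $x$ when $b_i=\zeta$. It does not depend on time, and it is affine in $\zeta$ with slope $u(x)$.

For $\zeta\in\{z,z'\}$, distinct versions almost surely have distinct indices. The *leader* $x_t(\zeta)$ is the living version with the largest index. For versions $x\ne y$, let
$$J_{xy}=\{t\in\mathcal R:\ x_t(z)=x,\ x_t(z')=y\},\qquad \mathcal S_{xy}=\Omega\cap\{J_{xy}\ne\emptyset\}.$$

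**Lemma 3.** *Let $d=u(y)-u(x)$ and let $r$ be the smaller of the levels of $x$ and $y$. On $\mathcal S_{xy}$ we have $0<\psi_z(x)-\psi_z(y)<hd$ and*
$$\sum_{t\in J_{xy}}\big(Y_t(y)-Y_t(x)\big)\ge-\frac{160K^2c_iB_{pr}}{d}.$$

*Proof.* The first claim restates that $x$ beats $y$ at bid $z$ and loses to it at $z'$. In particular, $d>0$.

By Lemma 1, the index of each page is nondecreasing in time. A version that leads in some round therefore leads in all earlier rounds of its life. Hence $J=J_{xy}$ is an interval, and it starts at the later of the two births.

The two versions involve at most $2K$ streams, none of which has failed before the last round of $J$. Each such stream $(e,k)$ satisfies (T2) on $J$ with its last round removed. The last round changes the sum in (T2) by at most $1/q_{pk}\le B_{pk}$, since both the observation and the estimate lie in $[0,1/q_{pk}]$. Using (T1) and $B_{pk}\le B_{pr}$,
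$$\sum_{t\in J}\big(Y_t(y)-Y_t(x)\big)\ge|J|d-2K\sqrt{32c_i|J|B_{pr}}-4KB_{pr}\ge-\frac{32K^2c_iB_{pr}}d-4KB_{pr},$$
where the second inequality minimizes over $\sqrt{|J|}$. Finally, (T1) gives $d\le32Kc_i$, so $4KB_{pr}\le128K^2c_iB_{pr}/d$. ∎

The table can cause many failures, but the next lemma shows that few of them change the leader. Call a version $w$ of level $k$ a *$\delta$-record* at bid $\zeta$ if

- $\psi_\zeta(w)\ge\psi_\zeta(w')+\delta$ for every other level-$k$ version $w'$ born no later than $w$, and
- $\psi_\zeta(w)\ge\psi_\zeta(w')-5K2^{-k}$ for every level-$k$ version $w'$.

A *record* is a $0$-record. This definition applies to all values of $\xi$, including those outside $\Omega$.

**Lemma 4.** *On $\Omega$, a version that leads at its birth is a record. For each $\zeta$, the expected number of records is at most $18K^2\ell^2$.*

*Proof.* Let $w$ have level $k$ and lead at its birth, and let $w'=(a',k)$ be another version. If $w'$ was born no later than $w$, the current level of $a'$ is at most $k$. By Lemma 1(a), the current index of $a'$ is then at least $\psi_\zeta(w')$. Otherwise the current level of $a'$ exceeds $k$, and its index is at least $\psi_\zeta(w')-\sum_{j>k}5K2^{-j}=\psi_\zeta(w')-5K2^{-k}$. This proves the first claim.

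For the second, let $w=(a,k)$ and $\delta=2^{-k}/(K\ell)$. Add $1/(K\ell)$ to $\xi_{ek}$ for every $e\in a$. The index of $w$ increases by $|a|\delta$. By Assumption 2, every other level-$k$ index increases by at most $(|a|-1)\delta$. This shift turns a record into a $\delta$-record, and it multiplies the density of $\xi$ by at least $\exp(-1)$. Therefore
$$\mathbb P(w\text{ is a record})\le3\,\mathbb P(w\text{ is a }\delta\text{-record}).$$
The indices of the level-$k$ $\delta$-records are $\delta$-separated and lie in an interval of length $5K2^{-k}$. There are thus at most $5K^2\ell+1\le6K^2\ell$ of them. Summing over at most $\ell$ levels gives the result. ∎

Define $F_{p\lambda}(\zeta)=\mathbf 1_\Omega\sum_{t\in\mathcal R}Y_t(x_t(\zeta))$.

**Lemma 5.** *With $C=368640$,*
$$\mathbb E_\xi\big[F_{p\lambda}(z')-F_{p\lambda}(z)\big]\ge-CK^5\ell^5N2^pc_ih .$$

*Proof.* We use the following property of an exponential variable of rate $\ell$. If $\mathcal S\subseteq\mathcal T\subseteq[0,\infty)$, where $\mathcal S$ has diameter at most $\delta$ and $\mathcal T$ is upward closed, then
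$$\mathbb P(\mathcal S)\le\delta\ell\exp(-\ell\inf\mathcal S)\le\delta\ell\,\mathbb P(\mathcal T).\tag{2}$$

Consider versions $x\ne y$ whose lives overlap and for which $d=u(y)-u(x)>0$. No other pairs contribute. Let $r$ be the smaller of their levels. Let $w$ be the one born later, taking $w=x$ in case of a tie, and let $w'$ be the other. Let $\tau$ be the birth of $w$. Associate the bid $z$ with $x$ and $z'$ with $y$, and write $\zeta,\zeta'$ for the bids associated with $w,w'$.

We choose a unit $e$ and a class of versions $\mathcal C$ containing $w'$ as follows.

- If the levels differ, $e$ is any unit of the version with level $r$. The class $\mathcal C$ consists of the versions alive at $\tau$ that have the level of $w'$.
- If the levels agree, $e$ is a unit of $w$ that is not in $w'$, which exists by Assumption 2. The class $\mathcal C$ consists of the level-$r$ versions alive at $\tau$ that do not contain $e$.

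Let $\mathcal T_{xy}$ be the event that $w$ is a record at $\zeta$ and $w'$ maximizes $\psi_{\zeta'}$ over $\mathcal C$. On $\mathcal S_{xy}$ the interval $J_{xy}$ starts at $\tau$, so Lemma 4 gives $\mathcal S_{xy}\subseteq\mathcal T_{xy}$.

Increasing $\xi_{er}$ preserves $\mathcal T_{xy}$. Indeed, each defining inequality either does not involve $\xi_{er}$, or its larger side contains $\xi_{er}$ and so increases at least as fast as the other side. Moreover, $\xi_{er}$ has coefficient $\pm2^{-r}$ in $\psi_z(x)-\psi_z(y)$. By Lemma 3, once the other perturbations are fixed, $\mathcal S_{xy}$ confines $\xi_{er}$ to an interval of length $2^rhd$. Applying (2) and integrating over the other perturbations,
$$\mathbb P(\mathcal S_{xy})\le2^rhd\,\ell\,\mathbb P(\mathcal T_{xy}).\tag{3}$$

For a given $w$ there are at most $\ell+K\le2K\ell$ possible classes, and each almost surely has a unique maximizer. There are two choices of $\zeta$. Lemma 4 therefore gives
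$$\sum_{x,y}\mathbb P(\mathcal T_{xy})\le2\cdot2K\ell\cdot18K^2\ell^2=72K^3\ell^3 .$$

The difference $F_{p\lambda}(z')-F_{p\lambda}(z)$ is the sum over pairs of $\mathbf 1_{\mathcal S_{xy}}$ times the quantity in Lemma 3. By (3) and the identity $2^rB_{pr}=32\ell N2^p$, its expectation is at least
$$-160K^2c_i\cdot32\ell N2^p\cdot h\ell\cdot72K^3\ell^3=-CK^5\ell^5N2^pc_ih.\qquad∎$$

The last lemma, proved in Appendix B, says that stochastic clicks pass the tests.

**Lemma 6.** *In the stochastic setting, the following hold in the ideal run with probability at least $1-1/n$. The alarm stays off and no stream fails. Furthermore, $|\hat\mu_{ri}(e)-\mu_i(e)|\le2^{-r}/3$ for $1\le r<P$, and $\mu_i(e)\le64\varepsilon$ for $i\notin H$.*

*Proof of Theorem 1.* By Lemma 2 it suffices to analyze the ideal run. Fix a table and raise $b_i$ from $z$ to $z'=z+h$. The rounds handled by step 3 are unaffected.

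In gift rounds, $i$ can only gain. Phase $1$ has $2m$ rounds, and each is a gift round for $i$ with probability $1/(2L)$. Given phase $0$, the mean of $c_i$ is the average of $\rho_{ti}(e_i)$ over phase $1$. The gain is therefore at least
$$\frac h{2L}\,\mathbb E\sum_{t\in\text{phase }1}\rho_{ti}(e_i)=\frac{hm}L\,\mathbb E[c_i].\tag{4}$$

For the auction rounds, let $\mathcal F_t$ be generated by $\xi$ and the first $t$ labels. The alarm in round $t$ and the leader $x_t=(a,r)$ for each potential label $\lambda$ are $\mathcal F_{t-1}$-measurable. In the ideal run,
$$\mathbb E[Y_t(x_t)\mid\mathcal F_{t-1}]=\sum_{e\in a}\rho_{ti}(e).$$
The expected number of clicks that $i$ receives in auction rounds at bid $\zeta$ is thus exactly
$$\sum_{p=2}^P\ \sum_{\lambda=(e_0,s),\ 2\le s\le p}q_{ps}\,\mathbb E[F_{p\lambda}(\zeta)] .$$
Here $F_{p\lambda}$ is defined by the same formula when $i\notin H$, in which case it does not depend on $\zeta$.

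Since $P\ge2$ and $(2^P-1)m<n$, we have $\sum_{p\le P}2^p\le8n/(3m)$. Also $\sum_\lambda q_{ps}\le1$ and $8C/3\le10^6$. By Lemma 5 and the choice of $m$, the expected loss in auction rounds is at most
$$\frac{10^6K^5\ell^5Nn}{m}\,h\,\mathbb E[c_i]\le\frac{hm}L\,\mathbb E[c_i].$$
Together with (4), this proves monotonicity.

For the regret, work on the event of Lemma 6. In an auction round with $S_t=s$, every page is scored at level $s-1$. Compare $A_t$ with an optimal page. The estimation errors cost at most $\frac23K2^{1-s}$, the perturbations $K2^{1-s}$, the bonus $11K2^{-s}$, and the advertisers outside $H$ at most $64K\varepsilon$. The regret of the round is therefore at most $15K2^{-s}+64K\varepsilon$. The same bound is trivial for $s\le1$, because $W\le K$.

In phase $p$ we have $\mathbb E[2^{-S_t}]=2^{-p}(1+p/2)$, so $\sum_t\mathbb E[2^{-S_t}]\le m\ell^2$. The choice of $m$ gives $64\varepsilon n\le m$, and the complement of the event in Lemma 6 costs at most $K$. Hence
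$$R_n\le15Km\ell^2+Km+K\le17K\ell^2m.\qquad∎$$

AuditRank sometimes shows a blank page, and it offsets losses in late rounds with gains in early ones. Neither feature can be removed. The proof is in Appendix C.

**Theorem 2.** *Let $K=L=2$, and let the pages be the two orders of the ads, each a single unit. Suppose a rule either (a) makes each advertiser's expected clicks in each separate round nondecreasing in her bid for every table, or (b) is ex-post monotone and never shows the blank page. Then $R_n\ge n/2$ on some stochastic instance.*

## 6 Conclusions

We showed that truthfulness for every click realization is compatible with $\tilde O(\sqrt n)$ regret under arbitrary unknown externalities. For a fixed number of slots, the upper and lower bounds differ by $\sqrt L$ and logarithms. The factor $\sqrt L$ arises because each advertiser has her own gift rounds, and we do not know whether it is necessary. We made no attempt to optimize the constants or the powers of $K$ and $\ell$.

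For the full cascade model our bound is exponential in $K$, because every list is a separate unit. That model has few parameters, so a polynomial bound may be possible. It also remains open whether $\sqrt n$ regret is attainable when the clicks are adversarial. Finally, as in [2], the payments involve rare large rebates.

## A Proof of Corollary 1

The construction is a variant of those in [2, 14]. Let $\gamma=1/(2Ln)$. Independently for each $i$, with probability $\gamma$ replace $b_i$ by $\theta_ib_i$, where $\theta_i$ is uniform on $(0,1)$. Run AuditRank on the resulting bids. Charge advertiser $i$ the amount $b_i$ per click. If her bid was replaced, also give her a rebate per click of
$$b_i\Big(\frac{1-\gamma}\gamma+\log\frac1{\theta_i}\Big).$$

Fix the table and the other submitted bids. Let $f(z)$ be her expected number of clicks when AuditRank receives $z$ as her bid. By Theorem 1, $f$ is nondecreasing. So is her expected number of clicks as a function of her submitted bid,
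$$\bar f(b)=(1-\gamma)f(b)+\gamma\int_0^1f(\theta b)\,d\theta .$$
By Fubini's theorem, her expected rebate is
$$\int_0^b\big(1-\gamma+\gamma\log(b/z)\big)f(z)\,dz=\int_0^b\bar f(z)\,dz .$$
Her expected payment is therefore Myerson's [12]. With value $v$ her expected utility is $(v-b)\bar f(b)+\int_0^b\bar f$, which is maximized at $b=v$ because $\bar f$ is nondecreasing. Some bid is replaced with probability at most $1/n$, and this adds at most $K$ to the regret. ∎

## B Proof of Lemma 6

In the ideal run, the variables $Y_{ti}(e,r)$ within a phase $p\ge r$ are independent and lie in $[0,1/q_{pr}]$. They have mean $\mu=\mu_i(e)$ and variance at most $\mu/q_{pr}$. Put $\kappa=\ell/q_{pr}$. For any interval $J$ of the phase, Bernstein's inequality gives
$$\Big|\sum_{t\in J}\big(Y_{ti}(e,r)-\mu\big)\Big|\le\sqrt{2|J|\mu\kappa}+\kappa\tag{5}$$
with probability at least $1-2\exp(-\ell)$. There are at most $KNn^3$ choices of $e$, $i\in I(e)$, $r$ and $J$. Also, each of at most $Nn$ perturbations exceeds $1$ with probability $\exp(-\ell)$. With probability at least $1-1/n$, then, $\Omega$ and all instances of (5) hold. We work on this event.

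Let $\varepsilon_r=\kappa/(2^pm)$. This does not depend on $p$, and it equals $\varepsilon$ for $r=0$ and $2^{1-r}\varepsilon$ for $r\ge1$. Write $\hat\mu=\hat\mu_{ri}(e)$. Applying (5) to all of phase $r$ gives
$$|\hat\mu-\mu|\le\sqrt{2\mu\varepsilon_r}+\varepsilon_r\le(\mu+4\varepsilon_r)/2 .\tag{6}$$

For $1\le r<P$ we have $2^r\le n/m$, so $\varepsilon_r\le4^{-r}\cdot2N\ell n/m^2\le4^{-r}/100$. The first inequality in (6) now gives $|\hat\mu-\mu|\le2^{-r}/3$. This implies the second condition of (T1).

By (6), the numbers $\hat\mu+4\varepsilon$ and $\mu+4\varepsilon$ are within a factor of $2$ of each other. Using the definitions of $e_i$ and $c_i$,
$$\mu_i(e)+4\varepsilon\le2\big(\hat\mu_{0i}(e_i)+4\varepsilon\big)\le4\big(\mu_i(e_i)+4\varepsilon\big)\le8(c_i+4\varepsilon).$$
For $i\notin H$ this gives $\mu_i(e)\le64\varepsilon$. For $i\in H$ it gives $\hat\mu_{ri}(e)\le16(c_i+4\varepsilon)\le32c_i$, which is the first condition of (T1).

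Finally, let $J$ be an interval in a phase $p>r$, so that $|J|\varepsilon_r\le\kappa$. By (6), $|J|\,|\hat\mu-\mu|\le\sqrt{2|J|\mu\kappa}+\kappa$ and $\mu\le2\hat\mu+4\varepsilon_r$. Combining these with (5),
$$\Big|\sum_{t\in J}\big(Y_{ti}(e,r)-\hat\mu\big)\Big|\le2\sqrt{2|J|\mu\kappa}+2\kappa\le4\sqrt{|J|\hat\mu\kappa}+8\kappa .$$
Since $B_{pr}=16\kappa$, test (T2) is passed. No stream fails, and so the alarm stays off. ∎

## C Proof of Theorem 2

Let $a$ and $a'$ be the pages with ad $1$ and ad $2$ on top, respectively. We first show that for every table and round, $\mathbb P(A_t=a)$ and $\mathbb P(A_t=a')$ are nondecreasing in each bid.

The law of $A_t$ depends only on the entries of the table before round $t$. Without changing this law, we may alter the table so that in round $t$ advertiser $i$ receives one click on a chosen page and none on the other, and there are no later clicks. In case (a), the claim follows immediately.

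In case (b), suppose inductively that for every table the laws of $A_1,\dots,A_{t-1}$ do not depend on the bids. Then neither do the expected clicks before round $t$. Ex-post monotonicity on the altered tables shows that both probabilities are nondecreasing in each bid. They sum to one, so they are constant, and the induction continues.

Now suppose that the top ad is always clicked and the bottom ad never is. The regrets at the bids $(1,0)$ and $(0,1)$ sum to
$$\sum_{t=1}^n\big(2-\mathbb P_{(1,0)}(A_t=a)-\mathbb P_{(0,1)}(A_t=a')\big)\ge\sum_{t=1}^n\big(2-\mathbb P_{(1,1)}(A_t=a)-\mathbb P_{(1,1)}(A_t=a')\big)\ge n .$$
One of the two is therefore at least $n/2$. ∎
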